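Claude

*Autonomous unpublished manuscript*

Short Communication

# A ONE-INEQUALITY PROOF OF EXACT PENALIZATION FOR CONVEX MAXIMIZATION OVER THE EFFICIENT SET OF A POLYTOPE

## 1. INTRODUCTION

Let $X\subset R^n$ be a nonempty polytope, $C$ a $(p\times n)$-matrix and $f$ a real-valued convex function on $X$, not necessarily continuous. A point $x\in X$ is *efficient* if no $y\in X$ satisfies $Cy\ge Cx$, $Cy\ne Cx$. Writing $X_E$ for the set of these points, we consider

$$\max\{f(x): x\in X_E\}. \tag{1.1}$$

Muu and Luc [6, Proposition 2.1] showed that a penalty term turns (1.1) into a convex maximization over $X$ once the penalty parameter exceeds a finite threshold. Their proof has two stages. The first, whose details are left to the reader, estimates the threshold through the least positive value of the penalty at a vertex. The second compares optimal solutions for two different parameters, and is used on each side of the threshold. The closest later works known to us are [4, 5], which treat general concave constraints over a polytope by estimates of the same type. We describe these two papers from memory, so our comparison of proofs is with [6].

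This note replaces both stages by one inequality, (2.5) below. It holds at the vertices by definition and extends to $X$ by averaging. All assertions of the theorem, and also the exact value of the threshold, then follow at once. No preliminary estimate is made, and no solutions of penalized problems are selected or compared. We also deduce the gradient bound of [6] for $f(x)=\varphi(Cx)$ with $\varphi$ convex and differentiable, and the convex-concave form of the theorem.

The ingredients are not new. The penalty function is the efficiency test used in [1], and its concavity is well known (see, e.g., [3]). Vertex arguments for concave penalties go back at least to [8]. The description of the least exact parameter by quotients of objective gap and penalty belongs to the general theory of penalty functions (see [2]). The simplification consists in starting from these quotients, formed at the vertices only, so that finiteness of the threshold needs no separate proof.

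## 2. THE CONVEX MAXIMIZATION PROBLEM AND ITS THRESHOLD

With $e=(1,\dots,1)$, put

$$r(x):=\max\{e(Cy-Cx): Cy\ge Cx,\ y\in X\},\qquad x\in X. \tag{2.1}$$

The feasible set in (2.1) is compact and contains $x$, so the maximum is attained at some point $y_x$. The objective is a sum of nonnegative terms. Hence $r\ge0$, and $r(x)=0$ exactly when $x\in X_E$.

For $N\ge 0$ let $S(N)$ be the set of global solutions of

$$\max\{F_N(x):=f(x)-Nr(x): x\in X\}, \tag{2.2}$$

and let $X_E^*$ be that of (1.1). The threshold of [6] is

$$N^*:=\sup\{N\ge0: S(N)\cap X_E=\emptyset\}, \tag{2.3}$$

where $\sup\emptyset=0$.

Let $V$ be the finite set of vertices of $X$. It meets $X_E$, because a vertex maximizing the linear function $eCx$ over $X$ is efficient. We may therefore define two finite numbers

$$\alpha:=\max_{v\in V\cap X_E}f(v),\qquad \nu:=\max\left(\{0\}\cup\left\{\frac{f(v)-\alpha}{r(v)}: v\in V\setminus X_E\right\}\right). \tag{2.4}$$

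Thus $\nu$ is the least $N\ge0$ such that $f(v)\le\alpha+Nr(v)$ for all $v\in V$.

**Proposition 2.1.** *Let $f$ be convex on the polytope $X$. Then $N^*=\nu<\infty$, and*

(i) *$S(N)=X_E^*\neq\emptyset$ for $N>N^*$;*

(ii) *$S(N)\cap X_E=\emptyset$ for $0\le N<N^*$.*

*Proof.* Write $x\in X$ as a convex combination $\sum t_vv$ of the vertices. The point $y=\sum t_vy_v$ lies in $X$ and satisfies $Cy\ge Cx$, so $r(x)\ge e(Cy-Cx)=\sum t_vr(v)$. By convexity of $f$,

$$f(x)\le\sum t_vf(v)\le\alpha+\nu\sum t_vr(v)\le\alpha+\nu r(x). \tag{2.5}$$

On $X_E$ this reads $F_N=f\le\alpha$, and equality holds at some efficient vertex. So the maximum of $F_N$ over $X_E$ is $\alpha$, and it is attained exactly on $X_E^*\ne\emptyset$.

If $N>\nu$, then (2.5) gives $F_N(x)\le\alpha-(N-\nu)r(x)<\alpha$ for all $x\in X\setminus X_E$. Hence $S(N)=X_E^*$.

If $0\le N<\nu$, then $F_N(v)>\alpha$ at some vertex $v$, by the minimality of $\nu$. Hence $S(N)\cap X_E=\emptyset$.

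These two cases and (2.3) give $N^*=\nu$. □

**Remarks.** 1. The estimate of [6] is a consequence of (2.4). Suppose some vertex is inefficient (otherwise $N^*=0$), and take any $x^0\in X_E$. Bounding numerators and denominators separately gives

$$N^*\le\frac{\max_X f-f(x^0)}{\min\{r(v):v\in V,\ r(v)>0\}}.$$

2. Inequality (2.5) also settles the case $N=N^*$, where it gives $S(N^*)\cap X_E=X_E^*$. If $N^*>0$, a vertex with the largest quotient in (2.4) is an inefficient point of $S(N^*)$. So (i) does not extend to the threshold itself.

3. Neither of the two hypotheses behind (2.5) can simply be dropped. If $X$ is the unit disc, $Cx=x_2$ and $f(x)=x_1$, then $\max_XF_N=\sqrt{1+N^2}-N>0$. If $X=[0,1]$, $Cx=-x$ and $f(x)=\sqrt x$, then $F_N(x)=\sqrt x-Nx>0$ for small $x>0$. In both cases $f=0$ on $X_E$, so $N^*=\infty$.

For $u\in R^p$ write $|u|_-:=\max\{0,-u_1,\dots,-u_p\}$.

**Proposition 2.2.** *Let $f(x)=\varphi(Cx)$, with $\varphi$ convex and differentiable on $C(X):=\{Cx:x\in X\}$. Then*

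$$N^*\le K:=\max_{v\in V}|\varphi'(Cv)|_-.$$

*Proof.* Let $v\in V$. As observed in [6], $y_v$ is efficient, since a point dominating it would be feasible in (2.1) with a larger value. So $f(y_v)\le\alpha$ by (2.5). The gradient inequality and $Cy_v\ge Cv$ now give

$$f(v)-\alpha\le\varphi(Cv)-\varphi(Cy_v)\le-\varphi'(Cv)(Cy_v-Cv)\le Kr(v).$$

Hence $\nu\le K$. □

**Remark.** In particular, (1.1) and (2.2) have the same solutions whenever $N>|\varphi'(u)|_-$ for all $u\in C(X)$. This is the sense in which Proposition 2.2 of [6] is proved there. It cannot be read as a bound by $|\varphi'(u)|_-$ at each single $u$: for $X=[0,1]$, $Cx=-x$ and $\varphi(u)=u^2$ we have $N^*=1$ but $\varphi'(0)=0$.

## 3. THE CONVEX-CONCAVE PROBLEM

Let $\Lambda\subset R^p$ be a compact set of strictly positive vectors such that every efficient point maximizes $\lambda^TCx$ over $X$ for some $\lambda\in\Lambda$. The simplex of Philip [7], which is used in [6], is such a set. Put

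$$h(x,\lambda):=\max_{y\in X}\lambda^TCy-\lambda^TCx,\qquad \rho(x):=\min_{\lambda\in\Lambda}h(x,\lambda).$$

The minimum is attained because $h$ is continuous, and $\rho\ge0$ on $X$. A maximizer of $\lambda^TCx$ with $\lambda>0$ is efficient, so $\rho(x)=0$ exactly when $x\in X_E$. Thus (1.1) can be written as

$$\max\{f(x): h(x,\lambda)=0,\ x\in X,\ \lambda\in\Lambda\}. \tag{3.1}$$

We take (3.1) to be the problem called (2.2'), but not displayed, in [6]. Its penalized form is

$$\max\{f(x)-Nh(x,\lambda): x\in X,\ \lambda\in\Lambda\}. \tag{3.2}$$

Let $\nu_\Lambda$ be the finite number obtained from (2.4) on replacing $r$ by $\rho$.

**Proposition 3.1.** *Let $f$ be convex on $X$ and let $\Lambda$ be as above. Then*

(i) *Problems (3.1) and (3.2) have the same nonempty set of global solutions for $N>\nu_\Lambda$;*

(ii) *no global solution $(x,\lambda)$ of (3.2) has $x\in X_E$ for $0\le N<\nu_\Lambda$.*

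*Proof.* As a minimum of affine functions, $\rho$ is concave, so $\rho(\sum t_vv)\ge\sum t_v\rho(v)$. Therefore (2.5) and the rest of the proof of Proposition 2.1 hold with $\rho,\nu_\Lambda$ in place of $r,\nu$.

Maximizing first over $\lambda$ shows that the $x$-components of the solutions of (3.2) are the maximizers of $f-N\rho$ on $X$. This gives (ii). If $N>\nu_\Lambda$, then $N>0$, so $(x,\lambda)$ solves (3.2) exactly when $x\in X_E^*$ and $h(x,\lambda)=\rho(x)=0$. This gives (i). □

**Proposition 3.2.** *Suppose in addition that $\Lambda$ is scaled so that all coordinates of its vectors are at least $1$. Then $\nu_\Lambda\le N^*$. In particular, for $f$ as in Proposition 2.2, Problems (3.1) and (3.2) have the same global solutions for every $N>K$.*

*Proof.* For $v\in V$ and $\lambda\in\Lambda$ we have $h(v,\lambda)\ge\lambda^T(Cy_v-Cv)\ge r(v)$. Thus $\rho(v)\ge r(v)$, and (2.4) gives $\nu_\Lambda\le\nu=N^*$. The last assertion follows from Propositions 2.2 and 3.1. □

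**Remark.** The two thresholds can differ, since multiplying $\Lambda$ by $c>0$ divides $\nu_\Lambda$ by $c$. The number $N^*$ in Proposition 2.1' of [6] must therefore be understood as the threshold of (3.2), which is $\nu_\Lambda$.
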